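\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\scr}{\mathcal}
\newcommand{\qed}{\hfill\rule{.1in}{.1in}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Nonuniform Exponential Convergence of the Discrete-Time Altafini Model:\\ A Frustration Criterion for Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the discrete-time Altafini model on an arbitrary sequence of signed digraphs with positive self-arcs, with nonzero weights bounded away from zero. Liu, Chen, Ba\c{s}ar, and Belabbas characterized its uniform exponential stability under repeated joint strong connectivity. We remove both the connectivity assumption and the uniformity in the initial time. To a graph sequence we attach an integer $F(t)$, its frustration up to time $t$, and prove a dichotomy. If $\liminf F(t)/t>0$, the system converges to zero exponentially fast for every choice of weights. Otherwise, exponential convergence fails with probability one when the rows of weights are drawn independently with uniformly bounded densities. A companion criterion characterizes exponential convergence to each nonzero consensus or two-clustering for such random weights. For repeatedly jointly rooted sequences, $F(t)$ is comparable to the number of disjoint time intervals over which the roots are structurally unbalanced. Under repeated joint strong connectivity, this number, if unbounded, gives the almost sure order of the decay exponent. An example shows that no condition on the graphs can decide exponential convergence for each individual choice of weights.
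\end{abstract}

\section{Introduction}

Iterated averaging is the basic mechanism of distributed consensus, and its behavior on time-varying networks has been studied extensively \cite{luc,cma}. Altafini \cite{altafini} added antagonism to this mechanism. In his model the arcs of the network carry signs, and an agent reverses any opinion received through a negative arc before averaging. The opinions may then agree, split into two opposite camps, or die out.

For the discrete-time model, Meng et al.\ \cite{modulus} proved that repeated joint strong connectivity forces the absolute values of the opinions to agree in the limit. Hendrickx \cite{lift} reduced the model to ordinary consensus among twice as many agents, and Xia, Cao, and Johansson \cite{xia} obtained sufficient conditions for polarization and for convergence to zero that cover some rooted networks. The work closest to ours is that of Liu, Chen, Ba\c{s}ar, and Belabbas \cite{liu,liutac}. Under repeated joint strong connectivity, they gave necessary and sufficient conditions for exponential convergence in terms of structural balance over windows of a fixed length. They left open the time-varying case without strong connectivity.

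Related work treats cut-balanced and other reciprocal networks \cite{pmc,pc,pcc}, continuous-time networks in which every graph recurs within a bounded time \cite{mmh}, and arbitrary fixed graphs \cite{du}. Wang et al.\ \cite{wang} extended part of \cite{liu} to gains in a cyclic group, and again asked what happens without strong connectivity.

The criterion of \cite{liu} has a second restriction. Its necessity proof concerns \emph{uniform} exponential stability, in which the same constants must serve for every initial time. This excludes any network with arbitrarily long balanced periods, although such a network may still drive every trajectory to zero exponentially fast. Three questions therefore arise. Which graph sequences force exponential convergence from the given initial time? Can they be described without a connectivity assumption? When convergence is slower than exponential, what determines its speed?

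The contributions of this paper are as follows; throughout, the graphs have positive self-arcs and the nonzero weights are bounded away from zero. First, we define the frustration $F(t)$ of an arbitrary graph sequence. Linear growth of $F(t)$ gives exponential convergence to zero for all weights, and without it exponential convergence fails for almost all weights, in the sense of Assumption~\ref{random} (Theorem~\ref{zero}). Second, we prove the corresponding result for each nonzero limit pattern, where sufficiency requires nonsingular update matrices (Theorem~\ref{nonzero}). Third, we express both criteria through structural balance when the sequence is repeatedly jointly rooted (Corollary~\ref{rooted}). Last, we bound the rate of convergence, and under the connectivity assumption of \cite{liu} we find the order of the decay exponent for almost all weights (Theorems~\ref{rate} and~\ref{strong}). To our knowledge, the nonuniform criterion for convergence to zero is new even for strongly connected graphs.

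Convergence proofs in this area usually multiply contraction factors over disjoint time windows; see \cite{bajovic} for a version that counts windows of variable length. That method cannot prove our results. There are sequences with $F(t)$ linear in $t$ for which only $O(\log t)$ disjoint windows before time $t$ contract the maximum norm at all (Example~4). We instead convert a slowly decaying trajectory directly into a labeling of low frustration.

Several ingredients have precedents. The quantity $F(t)$ is a space-time analog of Harary's line index of balance \cite{harary}, also called the frustration index \cite{aref}, whose dynamical role on fixed networks is studied in \cite{fontan}. Time-varying sets of agents appear in the absolute infinite flow property of Touri and Nedi\'c \cite{touri}. Our conversion uses a variant of Doob's $h$-transform and an averaged threshold, as in proofs of Cheeger-type inequalities \cite{trevisan}. Our lower bounds use an elementary relative of polynomial anticoncentration inequalities \cite{cw}. All the facts we need are proved below.

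Section~\ref{model} describes the model. Section~\ref{main} states the results, and Section~\ref{analysis} proves them. Section~\ref{discuss} gives examples that mark their limits, and Section~\ref{ending} concludes.

\subsection{Preliminaries}

Let $[n]=\{1,\ldots,n\}$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $x'$ for the transpose of $x$, and $|A|$ for the entrywise absolute value of $A$. Times are nonnegative integers, and $\log$ is the natural logarithm.

A \emph{root} of a digraph is a vertex from which every vertex can be reached, and a digraph with a root is \emph{rooted}. A vertex set is \emph{closed} if no arc enters it from outside. In a rooted digraph, the roots form a closed set that is contained in every nonempty closed set.

The union of signed digraphs retains all their signed arcs, so it may contain an arc with both signs. A signed digraph is \emph{structurally balanced} if there are numbers $b_i\in\{-1,1\}$ such that every arc $(j,i)$ has sign $b_ib_j$. A \emph{clustering} is a vector $b\in\{-1,1\}^n$ with $b_1=1$, and $\scr{C}_b$ is the class of signed digraphs on $[n]$ balanced by $b$. A strongly connected digraph lies in at most one such class.

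\section{The Discrete-Time Altafini Model}\label{model}

Fix $n\ge2$ and a sequence $\G(0),\G(1),\ldots$ of signed digraphs on $[n]$, each with a positive self-arc at every vertex and without multiple arcs. Let $\scr{N}_i(t)$ be the set of \emph{neighbors} of $i$, that is, the agents $j$ for which $(j,i)$ is an arc of $\G(t)$. Let $g_{ij}(t)\in\{-1,1\}$ be the sign of that arc. The opinions evolve by
\begin{equation}\label{sys}
x(t+1)=A(t)x(t),\qquad t\ge0 .
\end{equation}
We call the weights $A(t)=[a_{ij}(t)]$ \emph{admissible} if they satisfy the standing assumption of \cite{liu}.

\begin{assumption}\label{adm}
Each $|A(t)|$ is a stochastic matrix, and $a_{ij}(t)=0$ for $j\notin\scr{N}_i(t)$. There is $\beta>0$ such that $g_{ij}(t)a_{ij}(t)\ge\beta$ for all $t$, $i$, and $j\in\scr{N}_i(t)$.
\end{assumption}

The weights $g_{ij}(t)/|\scr{N}_i(t)|$ are always admissible. To give a meaning to ``almost all weights,'' we call random weights \emph{regular} if they satisfy the next assumption. The graphs are never random.

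\begin{assumption}\label{random}
The weights are admissible with probability one. The rows of the matrices $|A(t)|$, $t\ge0$, are mutually independent. There is a constant $M$ such that row $i$ of $|A(t)|$ has a density at most $M$ with respect to the uniform distribution on the simplex of probability vectors on $\scr{N}_i(t)$.
\end{assumption}

Regular weights exist arbitrarily close to any admissible weights $A(t)$. Let $Z(t)$ have the signs of $\G(t)$, with the rows of the matrices $|Z(t)|$ independent and uniform on their simplices. For $0<\delta<1$, the weights
\begin{equation}\label{perturb}
\tilde A(t)=(1-\delta)A(t)+\delta Z(t)
\end{equation}
are regular with $M=\delta^{1-n}$, and $\|\tilde A(t)-A(t)\|\le2\delta$.

\subsection{Notions of Convergence}

Write $\Phi(t,s)=A(t-1)\cdots A(s)$ and $\Phi(t)=\Phi(t,0)$. Since $\|A(t)\|=1$, the norm $\|\Phi(t)\|$ is nonincreasing. A trajectory converges \emph{exponentially} to $x^*$ if $\|x(t)-x^*\|\le C\rho^t$ for some $C$ and some $\rho\in(0,1)$.

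System \eqref{sys} \emph{converges to zero exponentially} if all its trajectories do, or equivalently if $\|\Phi(t)\|\le C\rho^t$ for some such $C$ and $\rho$. It is \emph{uniformly exponentially stable} if $\|\Phi(t,s)\|\le C\rho^{t-s}$ for all $t\ge s$. For a clustering $b$, the system \emph{reaches $b$-consensus exponentially} if, for Lebesgue almost every $x(0)$, the trajectory converges exponentially to a nonzero multiple of $b$.

For an integer $p\ge1$, the $k$th \emph{block} is the set of steps $kp,\ldots,(k+1)p-1$, and $\HH_k$ is the union of the graphs in that block. The graph sequence is \emph{repeatedly jointly} rooted, strongly connected, or structurally unbalanced if, for some block length $p$, every $\HH_k$ has the named property. An initial offset, as allowed in \cite{liu}, can be absorbed by enlarging $p$. We quote the following result for comparison only.

\begin{proposition}\label{known}
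{\rm (Theorem 2 in \cite{liu})} Let the weights be admissible and the graph sequence repeatedly jointly strongly connected. Then \eqref{sys} is uniformly exponentially stable if and only if the sequence is repeatedly jointly structurally unbalanced.
\end{proposition}

The word ``uniformly'' does not appear in the statement in \cite{liu}, but the proof uses it, and Example~1 shows that it is needed. Under the same hypotheses, Theorem~1 of \cite{liu} associates exponential $b$-consensus with the condition that $\G(t)\in\scr{C}_b$ for all large $t$.

\section{Main Results}\label{main}

Structural balance asks for one assignment of signs, to all agents, that every arc respects. We allow the assignment to be partial and to change with time, and we count the places where it is violated.

\subsection{Frustration}

A \emph{position} is a pair $(i,\tau)$ of an agent and a time. Consider vectors $\sigma(s),\ldots,\sigma(t)\in\{-1,0,1\}^n$, and call $(i,\tau)$ \emph{labeled} if $\sigma_i(\tau)\ne0$. For $s\le\tau<t$, a neighbor $j\in\scr{N}_i(\tau)$ \emph{supports} a labeled position $(i,\tau+1)$ if
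$$g_{ij}(\tau)\sigma_j(\tau)=\sigma_i(\tau+1).$$
We call $\sigma$ a \emph{labeling} on $[s,t]$ if every labeled position after time $s$ is supported by at least one neighbor. A labeled position $(i,\tau+1)$ is a \emph{defect} if some $j\in\scr{N}_i(\tau)$ does not support it, either because $(j,\tau)$ is unlabeled or because its label has the wrong sign.

The \emph{frustration} $F(s,t)$ is the least number of defects of a labeling on $[s,t]$ with $\sigma(t)\ne0$. For a clustering $b$, let $F_b(s,t)$ be the least number of defects of a labeling on $[s,t]$ for which the numbers $b_i\sigma_i(t)$ include both $1$ and $-1$. Put $F(t)=F(0,t)$ and $F_b(t)=F_b(0,t)$.

Thus $F$ is the cost of keeping some opinion alive, and $F_b$ is the cost of keeping alive a departure from the pattern $b$. Constant sequences are labelings, so $F(t)\le t$ and $F_b(t)\le2t$. Both numbers depend only on the graphs. They are shortest path lengths in a layered graph with $3^n$ vertices per layer.

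\subsection{Exponential Convergence}

The first two theorems assume no connectivity. We start with nonzero limits.

\begin{theorem}\label{nonzero}
For every graph sequence and every clustering $b$, the following are equivalent.
\begin{itemize}
\item[(a)] $\G(t)\in\scr{C}_b$ for all large $t$, and $\liminf_{t\to\infty}F_b(t)/t>0$.
\item[(b)] System \eqref{sys} reaches $b$-consensus exponentially for all admissible weights with every $A(t)$ nonsingular.
\item[(c)] For all regular random weights, it does so with probability one.
\item[(d)] For some regular random weights, it does so with positive probability.
\end{itemize}
\end{theorem}

When all arcs are positive and $b$ is the vector of ones, this is a criterion for ordinary consensus. The next theorem treats the zero limit.

\begin{theorem}\label{zero}
For every graph sequence, the following are equivalent.
\begin{itemize}
\item[(a)] $\liminf_{t\to\infty}F(t)/t>0$.
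\item[(b)] System \eqref{sys} converges to zero exponentially for all admissible weights.
\item[(c)] There are admissible weights $A(t)$ and $\epsilon>0$ such that it does so for all admissible weights $\tilde A(t)$ with $\sup_t\|\tilde A(t)-A(t)\|\le\epsilon$.
\item[(d)] For some regular random weights, it does so with positive probability.
\end{itemize}
\end{theorem}

When (a) fails, special weights may still give exponential convergence (Example~2). By (c), an arbitrarily small change of the weights then destroys it.

For rooted sequences, the criteria reduce to structural balance. Suppose that every $\HH_k$ is rooted. A \emph{stretch} is a nonempty finite union of consecutive blocks. Call it \emph{balanced} if, in the union of its graphs, the subgraph induced by the roots is structurally balanced, and \emph{unbalanced} otherwise. Let $K(t)$ be the largest number of pairwise disjoint unbalanced stretches within the steps $0,\ldots,t-1$.

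\begin{corollary}\label{rooted}
Let the graph sequence be repeatedly jointly rooted. The statements of Theorem~\ref{nonzero} hold if and only if $\G(t)\in\scr{C}_b$ for all large $t$. The statements of Theorem~\ref{zero} hold if and only if $\liminf_{t\to\infty}K(t)/t>0$.
\end{corollary}

In the strongly connected case every vertex is a root. Proposition~\ref{known} then requires unbalance in every window of some fixed length, whereas Corollary~\ref{rooted} requires it only with positive lower frequency.

\subsection{Convergence Rate}

The criteria follow from bounds valid at every finite time. With $\beta$ as in Assumption~\ref{adm}, define
$$\psi(t,f)=\frac{\beta f}{14}\left(\frac{\beta}{6}\right)^{2nt/f}\quad(f>0),\qquad \psi(t,0)=0 .$$
This function increases with $f$, and $\psi(t,\gamma t)=t\,\psi(1,\gamma)$ for $\gamma>0$.

The distance from $b$-consensus is measured by
$$\Delta_b(t)=\tfrac12\max\{b_ix_i(t)-b_jx_j(t):\ i,j\in[n],\ \|x(0)\|\le1\}.$$

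\begin{proposition}\label{rateb}
Suppose that $\G(t)\in\scr{C}_b$ for all $t$. All admissible weights satisfy
$$\Delta_b(t)\le2\exp\bigl(-\psi(t,F_b(t)/2)\bigr)\quad\text{for all }t.$$
For regular random weights and $\epsilon>0$, with probability at least $1-2\sqrt\epsilon$,
$$\Delta_b(t)\ge\epsilon\,(6nM)^{-2F_b(t)}\quad\text{for all }t.$$
\end{proposition}

\begin{theorem}\label{rate}
For every graph sequence, all admissible weights satisfy
\begin{equation}\label{upper}
\|\Phi(t)\|\le\exp\bigl(-\psi(t,F(t))\bigr)\quad\text{for all }t.
\end{equation}
For regular random weights and $\epsilon>0$, with probability at least $1-2\sqrt\epsilon$,
\begin{equation}\label{lower}
\|\Phi(t)\|\ge\epsilon\,(6nM)^{-2F(t)}\quad\text{for all }t.
\end{equation}
\end{theorem}

The function $\psi$ contains a factor that is exponentially small in $t/F(t)$. Example~5 shows that such a factor is unavoidable, even for rooted graphs. Under the connectivity assumption of \cite{liu} it disappears.

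\begin{theorem}\label{strong}
Let the graph sequence be repeatedly jointly strongly connected with block length $p$. All admissible weights satisfy
$$-\log\|\Phi(t)\|\ge2\beta^{(n+1)p}\left(\frac{K(t)}{n+1}-1\right)\quad\text{for all }t.$$
For regular random weights and $\epsilon>0$, with probability at least $1-2\sqrt\epsilon$,
$$-\log\|\Phi(t)\|\le2n^3p\,(K(t)+1)\log(6nM)+\log(1/\epsilon)\quad\text{for all }t.$$
In particular, if $K(t)\to\infty$, regular random weights give $\|\Phi(t)\|=e^{-\Theta(K(t))}$ with probability one.
\end{theorem}

In this setting, $K(t)$ of order $\log t$ gives polynomial decay almost surely, and $K(t)$ of order $t^\alpha$ with $0<\alpha<1$ gives stretched exponential decay.

\section{Analysis}\label{analysis}

We first relate frustration to structural balance. We then show how to pass from trajectories to labelings and back.

\subsection{Graphical Results}

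\begin{lemma}\label{basic}
Let $r\le s\le t$.
\begin{itemize}
\item[(i)] $F(r,t)\ge F(r,s)+F(s,t)$.
\item[(ii)] $F_b(s,t)\le F_b(t)\le F_b(s,t)+ns$.
\item[(iii)] In a labeling on $[s,t]$ without defects, a labeled agent has the same label at all earlier times. If the set of labeled agents is the same at times $s$ and $t$, then it is closed in the union of $\G(s),\ldots,\G(t-1)$ and induces a structurally balanced subgraph of that union.
\item[(iv)] If $F(s,t)\ge1$, all admissible weights satisfy $\|\Phi(t,s)\|\le1-2\beta^{t-s}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:}
A labeling with $\sigma(t)\ne0$ is nonzero at all earlier times. Restricting it to subintervals gives (i) and the first inequality in (ii). For the second, extend a labeling on $[s,t]$ by setting $\sigma(\tau)=\sigma(s)$ for $\tau<s$. Part (iii) holds because, in the absence of defects, each labeled position is supported by all its neighbors, including the agent itself.

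For (iv), fix $i$. A \emph{route} is a sequence $v_s,\ldots,v_t=i$ with $v_\tau\in\scr{N}_{v_{\tau+1}}(\tau)$, and its weight is the product of the entries $a_{v_{\tau+1}v_\tau}(\tau)$. The $ij$th entry of $\Phi(t,s)$ is the total weight of the routes starting at $j$. The absolute weights of all routes sum to one, and each is at least $\beta^{t-s}$.

Suppose that routes with the same start always have the same sign. By prefixing self-arcs, we see that all partial routes from a given position to $(i,t)$ have the same sign. Labeling each position on a route with that sign gives no defects, contrary to $F(s,t)\ge1$. Hence two routes with the same start have opposite signs. Their cancellation lowers the absolute sum of row $i$ by at least $2\beta^{t-s}$.
\qed

\begin{proposition}\label{count}
If the graph sequence is repeatedly jointly rooted with block length $p$, then
$$\lfloor K(t)/n\rfloor\le F(t)\le n^3p\,(K(t)+1).$$
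\end{proposition}

\noindent{\bf Proof:}
Consider a labeling without defects and with a nonzero final vector. Its set of labeled agents must grow strictly when an unbalanced stretch is crossed backward in time. Otherwise, by Lemma~\ref{basic}(iii), that set would be nonempty, closed, and balanced, and it would contain the roots. The set can grow at most $n-1$ times. So every interval containing $n$ disjoint unbalanced stretches has frustration at least one, and Lemma~\ref{basic}(i) gives the lower bound.

For the upper bound, scan the complete blocks before time $t$ from left to right, repeatedly cutting off the shortest initial stretch that is unbalanced. This produces at most $K(t)$ pieces and a remainder that is balanced or empty. Each piece becomes balanced or empty when its last block is removed. The steps $0,\ldots,t-1$ are thus divided into at most $K(t)+1$ balanced stretches and at most $(K(t)+1)p$ other steps.

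We construct a labeling forward in time, starting with all labels equal to $1$. During the other steps, and during balanced stretches of fewer than $n^2$ blocks, we keep all labels unchanged. It remains to treat a balanced stretch $s,\ldots,s'-1$ of at least $n^2$ blocks, given that all agents are labeled at time $s$.

Let $\scr{R}$ be the root set of the union over this stretch, and let $u\in\{-1,1\}^{\scr{R}}$ balance the subgraph it induces. The set $\scr{R}$ is closed in each $\HH_k$ of the stretch, so it contains the roots of each. By the pigeonhole argument used for rooted graphs in \cite{cma}, some $r\in\scr{R}$ is a root in at least $n-1$ of the first $n(n-1)$ blocks. Replacing $u$ by $-u$ if necessary, assume $u_r=\sigma_r(s)$. Define
$$\scr{Q}(s)=\{r\},\qquad \scr{Q}(\tau+1)=\{i\in\scr{R}:\scr{N}_i(\tau)\cap\scr{Q}(\tau)\ne\emptyset\}.$$
These sets are nondecreasing. A path from $r$ to a vertex of the closed set $\scr{R}$ stays in $\scr{R}$. Therefore, unless it already equals $\scr{R}$, the set $\scr{Q}$ grows in every block in which $r$ is a root. So $\scr{Q}=\scr{R}$ after $n(n-1)$ blocks.

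For $s<\tau\le s'-(n-1)p$, let $\sigma(\tau)$ equal $u$ on $\scr{Q}(\tau)$ and zero elsewhere. Every labeled position is supported, and no defects occur in this range after the first $n(n-1)$ blocks. In the last $n-1$ blocks, keep the existing labels, and give each unlabeled agent that has a labeled neighbor a label supported by that neighbor. The labeled set contains the roots of each block, so it grows in each block until it equals $[n]$. Thus all agents are labeled at time $s'$, and the construction can continue.

Each balanced stretch has defects at no more than $(n^2-1)p$ steps. In total, at most $n^2p(K(t)+1)$ steps have defects, with at most $n$ per step.
\qed

\subsection{From Trajectories to Labelings}

The next proposition is the main step. The agents with large opinions do not directly give a good labeling, because they may include followers who are defects at every step. We select positions by their contribution to one final opinion instead.

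\begin{proposition}\label{round}
Let the weights be admissible, and let $t\ge1$. Suppose that a trajectory satisfies $\|x(0)\|\le1$ and $|x_v(t)|=e^{-D}>0$ for some agent $v$. For every $\lambda>0$, there is a labeling on $[0,t]$ in which $(v,t)$ is labeled, every labeled position $(i,\tau)$ has label $\operatorname{sgn}x_i(\tau)$, and the number of defects is at most
\begin{equation}\label{cost}
\frac{nt\log(6/\beta)}{\lambda}+\frac{7e^{\lambda}D}{\beta}.
\end{equation}
\end{proposition}

\noindent{\bf Proof:}
\emph{Step 1: A backward chain.}
For $0\le\tau<t$ and $x_i(\tau+1)\ne0$, let $\scr{J}_i(\tau)$ be the set of $j$ with $a_{ij}(\tau)x_j(\tau)x_i(\tau+1)>0$. Then
$$r_i(\tau):=\sum_{j\in\scr{J}_i(\tau)}|a_{ij}(\tau)x_j(\tau)|\ \ge\ |x_i(\tau+1)|>0 .$$
Put $\pi_{ij}(\tau)=|a_{ij}(\tau)x_j(\tau)|/r_i(\tau)$ for $j\in\scr{J}_i(\tau)$, and $\pi_{ij}(\tau)=0$ otherwise. Let $X_t=v,X_{t-1},\ldots,X_0$ be the Markov chain that moves from $X_{\tau+1}=i$ to $X_\tau=j$ with probability $\pi_{ij}(\tau)$. It visits only positions with nonzero opinions. Let $\mu_i(\tau)$ be the probability that $X_\tau=i$.

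Consider the relative entropy
$$\kappa_i(\tau)=\sum_{j\in\scr{J}_i(\tau)}\pi_{ij}(\tau)\log\frac{\pi_{ij}(\tau)}{|a_{ij}(\tau)|}
=\sum_{j\in\scr{J}_i(\tau)}\pi_{ij}(\tau)\log|x_j(\tau)|-\log r_i(\tau).$$
Since $r_i(\tau)\ge|x_i(\tau+1)|$,
$$\E\,\kappa_{X_{\tau+1}}(\tau)\le\E\log|x_{X_\tau}(\tau)|-\E\log|x_{X_{\tau+1}}(\tau+1)|.$$
Summing over $\tau$ and using $\|x(0)\|\le1$ gives
\begin{equation}\label{entropy}
\sum_{\tau=0}^{t-1}\ \sum_{i:\,\mu_i(\tau+1)>0}\mu_i(\tau+1)\kappa_i(\tau)\le D .
\end{equation}
Let $\phi(y)=y\log y-y+1$, with $\phi(0)=1$. This function is nonnegative, it decreases on $[0,1]$, and $\phi(1/2)>1/7$. The rows of $\pi$ and of $|A|$ both sum to one, so
$$\kappa_i(\tau)=\sum_{j\in\scr{N}_i(\tau)}|a_{ij}(\tau)|\,\phi\bigl(\pi_{ij}(\tau)/|a_{ij}(\tau)|\bigr).$$
Hence $\kappa_i(\tau)\ge0$, and
\begin{equation}\label{gap}
\kappa_i(\tau)\ge\beta/7\quad\text{if }\pi_{ij}(\tau)<\beta/2\text{ for some }j\in\scr{N}_i(\tau).
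\end{equation}

\emph{Step 2: A threshold.}
For $\theta\in[0,\lambda]$, put $\eta=e^{-\theta}$. Call $(i,\tau)$ \emph{heavy} if $\mu_i(\tau)\ge\eta$ and \emph{light} otherwise. The position $(v,t)$ is heavy. Define
\begin{align*}
h_1(\theta)&=\eta^{-1}\sum_{(i,\tau)\text{ light},\ \tau<t}\mu_i(\tau),\\
h_2(\theta)&=\#\{(i,\tau):1\le\tau\le t,\ \eta\le\mu_i(\tau)<2\eta/\beta\}.
\end{align*}
A position of mass $\mu>0$ contributes at most $\int_0^{\log(1/\mu)}\mu e^\theta\,d\theta\le1$ to $\int_0^\lambda h_1$. It contributes at most $\log(2/\beta)$ to $\int_0^\lambda h_2$. Each of $h_1$ and $h_2$ involves at most $nt$ positions, and $2e<6$. We can therefore fix $\theta$ so that
\begin{equation}\label{threshold}
h_1+h_2\le nt\log(6/\beta)/\lambda .
\end{equation}

\emph{Step 3: The labeling.}
A \emph{descent} from a heavy position follows transitions of positive probability backward in time, and stops at the next heavy position or at time $0$. For each heavy $(i,\tau)$, choose a descent with the fewest light positions, and let $d(i,\tau)$ be their number; $d(i,0)=0$. Label all heavy positions and all positions on the chosen descents with the signs of their opinions.

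Each labeled position after time $0$ has a transition of positive probability to a labeled position. By the definition of $\scr{J}_i(\tau)$, that transition supplies a supporting neighbor. So we have a labeling.

The chain starts at a heavy position. Its light visits thus split into disjoint runs, one (possibly empty) after each heavy visit. The run after a visit to $(i,\tau)$ has length at least $d(i,\tau)$. The expected number of light visits is $\eta h_1$, so
$$\eta h_1\ge\sum_{(i,\tau)\text{ heavy}}\mu_i(\tau)d(i,\tau)\ge\eta\sum_{(i,\tau)\text{ heavy}}d(i,\tau).$$
Consequently at most $h_1$ light positions are labeled, and at most $h_1$ defects are light.

\emph{Step 4: Heavy defects.}
Let $(i,\tau+1)$ be a heavy defect, and let $j$ be a neighbor that does not support it.

Suppose that $\pi_{ij}(\tau)\ge\beta/2$. Then $j\in\scr{J}_i(\tau)$, so $j$ would give support if $(j,\tau)$ were labeled. Thus $(j,\tau)$ is light, and
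$$\eta>\mu_j(\tau)\ge\mu_i(\tau+1)\beta/2 .$$
This defect is counted by $h_2$.

Suppose instead that $\pi_{ij}(\tau)<\beta/2$. By \eqref{gap}, the defect contributes at least $\eta\beta/7$ to the sum in \eqref{entropy}. There are at most $7D/(\eta\beta)\le7e^\lambda D/\beta$ such defects. Adding the three counts and using \eqref{threshold} gives \eqref{cost}.
\qed

\begin{remark}\label{optimize}
If a number $f>0$ is at most \eqref{cost} for every $\lambda>0$, then $D\ge\psi(t,f)$. Indeed, the choice $\lambda=2nt\log(6/\beta)/f$ gives $f/2\le7e^\lambda D/\beta$. \hfill$\Box$
\end{remark}

\subsection{From Labelings to Trajectories}

A labeling describes an exact trajectory if each defective agent copies a supporting neighbor. Such weights lie at vertices of their simplices and are not admissible. The next lemma transfers the conclusion to regular weights at a constant cost per defect. We use the convention $0^{-1/2}=\infty$.

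\begin{lemma}\label{small}
Let $w_1,\ldots,w_m$ be independent random probability vectors with at most $n$ entries each. Suppose that each has a density at most $M$ with respect to the uniform distribution on its simplex. Let $f(w_1,\ldots,w_m)$ be affine in each argument, and suppose that $|f|=1$ at some tuple of vertices. Then $\E|f|^{-1/2}\le(3nM)^m$.
\end{lemma}

\noindent{\bf Proof:}
We first show that, for one such vector $w$, an affine function $\ell$, and a vertex $u$,
\begin{equation}\label{one}
\E|\ell(w)|^{-1/2}\le3nM\,|\ell(u)|^{-1/2}.
\end{equation}
Since $M\ge1$, we may assume that $\ell(u)=1$ and that $w$ has $d\ge2$ entries. A uniform point of the simplex can be written as $yu+(1-y)z$. Here $z$ is uniform on the face opposite $u$, and $y\in[0,1]$ is independent of $z$ with density $(d-1)(1-y)^{d-2}\le n$. Condition on $z$ and put $c=\ell(z)$. It suffices to check that
$$\int_0^1|y+(1-y)c|^{-1/2}\,dy\le3 .$$
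For $c\ge0$, the integral is at most $\int_0^1y^{-1/2}dy=2$. For $c=-a^2$ with $a>0$, it equals $2(1+a)/(1+a^2)\le3$. This proves \eqref{one}. Now use independence and \eqref{one} to replace $w_1,\ldots,w_m$ by the given vertices, one at a time.
\qed

\subsection{Proofs of Main Results}

\noindent{\bf Proof of Theorem \ref{rate}:}
For \eqref{upper}, we may assume that $F(t)>0$ and $\Phi(t)\ne0$. Choose $x(0)$ and $v$ with $\|x(0)\|\le1$ and $|x_v(t)|=\|\Phi(t)\|$. Proposition~\ref{round} and Remark~\ref{optimize} give $-\log\|\Phi(t)\|\ge\psi(t,F(t))$.

For \eqref{lower}, fix $t$. Take a labeling $\sigma$ on $[0,t]$ with $F(t)$ defects, and an agent $v$ with $\sigma_v(t)\ne0$. Let $x(0)=\sigma(0)$. To each defect $(i,\tau+1)$ associate row $i$ of $|A(\tau)|$, and condition on all other rows. Then $f=x_v(t)$ is affine in each of the $F(t)$ remaining rows.

Set each of these rows equal to the vertex that puts weight one on a supporting neighbor. Every labeled position then gives positive weight only to supporting neighbors. By induction, $x_i(\tau)=\sigma_i(\tau)$ at all labeled positions, so $|f|=1$ at this tuple of vertices. Since $|f|\le\|\Phi(t)\|$, Lemma~\ref{small} yields
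\begin{equation}\label{moment}
\E\|\Phi(t)\|^{-1/2}\le(3nM)^{F(t)} .
\end{equation}

Let $Y_k$ be the supremum of $\|\Phi(t)\|^{-1/2}$ over the times with $F(t)=k$, or zero if there are none. These times are deterministic and $\|\Phi(t)\|$ is nonincreasing. By \eqref{moment} and monotone convergence, $\E Y_k\le(3nM)^k$. Hence $Y=\sum_{k\ge0}(6nM)^{-k}Y_k$ has mean at most $2$. By Markov's inequality, $Y\le\epsilon^{-1/2}$ with probability at least $1-2\sqrt\epsilon$. On that event, \eqref{lower} holds for all $t$.
\qed

\noindent{\bf Proof of Proposition \ref{rateb}:}
Since all graphs lie in $\scr{C}_b$, we have $A(t)b=b$ and
\begin{equation}\label{gauge}
b_ix_i(t+1)=\sum_j|a_{ij}(t)|\,b_jx_j(t).
\end{equation}
In particular, $\Delta_b(t)$ is nonincreasing.

For the upper bound, assume that $F_b(t)>0$ and $\Delta_b(t)>0$. Choose $x(0)$, $i$, and $j$ attaining $\Delta_b(t)$, and put $\alpha=(b_ix_i(t)+b_jx_j(t))/2\in[-1,1]$. Then $y(\tau)=(x(\tau)-\alpha b)/2$ is a trajectory with $\|y(0)\|\le1$ and
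$$b_iy_i(t)=-b_jy_j(t)=\Delta_b(t)/2 .$$
Apply Proposition~\ref{round} to $y$ twice, with $v=i$ and with $v=j$, where $D=\log(2/\Delta_b(t))$. Both labelings use the signs of $y$, so their union is a labeling. Each defect of the union is a defect of one of the two. Thus $F_b(t)/2$ is at most \eqref{cost} for every $\lambda$, and Remark~\ref{optimize} gives the bound.

For the lower bound, take a labeling with $F_b(t)$ defects and $b_i\sigma_i(t)=-b_j\sigma_j(t)=1$. Repeat the proof of \eqref{lower} with $f=(b_ix_i(t)-b_jx_j(t))/2$. This function equals one at the chosen vertices and satisfies $|f|\le\Delta_b(t)$. Together with the monotonicity of $\Delta_b$, these are the only properties used there.
\qed

\noindent{\bf Proof of Theorem \ref{nonzero}:}
(a)$\Rightarrow$(b). Choose $q$ with $\G(t)\in\scr{C}_b$ for $t\ge q$. By Lemma~\ref{basic}(ii), $\liminf F_b(q,t)/t>0$. Apply Proposition~\ref{rateb} to the sequence starting at $q$. For every $x(q)$, the intervals $[\min_ib_ix_i(t),\max_ib_ix_i(t)]$ shrink exponentially, and by \eqref{gauge} they are nested. So $\Phi(t,q)$ converges exponentially to a matrix $bc'$. Since $\Phi(t,q)b=b$, we have $c\ne0$. The matrix $\Phi(q)$ is nonsingular, so the limit $bc'\Phi(q)x(0)$ is nonzero for all $x(0)$ outside a hyperplane.

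(b)$\Rightarrow$(c). The determinant of $A(t)$ is affine in each row of $|A(t)|$. It equals one when every row puts all its weight on the self-arc. By Lemma~\ref{small}, all the $A(t)$ are nonsingular with probability one.

(c)$\Rightarrow$(d). Regular weights exist by \eqref{perturb}.

(d)$\Rightarrow$(a). For some admissible weights, a suitably scaled trajectory converges to $b$. Then
$$A(t)b-b=A(t)(b-x(t))+x(t+1)-b\to0 .$$
If an arc $(j,i)$ of $\G(t)$ has sign $-b_ib_j$, then $b_i(A(t)b)_i\le1-2\beta$. Hence $\G(t)\in\scr{C}_b$ for all $t\ge q$, for some $q$ depending only on the graphs.

With probability one, $\Phi(q)$ is nonsingular and the lower bound of Proposition~\ref{rateb} holds, with some $\epsilon>0$, for the sequence starting at $q$. Choose such a realization for which the system also reaches $b$-consensus exponentially. The initial states whose trajectories converge exponentially to a multiple of $b$ form a subspace of full measure, which must be $\R^n$. Since $\Phi(q)$ is nonsingular, the same holds for every $x(q)$. So $\Delta_b$ for the sequence starting at $q$ decays exponentially. The lower bound now forces $\liminf F_b(q,t)/t>0$, and Lemma~\ref{basic}(ii) gives (a).
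\qed

\noindent{\bf Proof of Theorem \ref{zero}:}
If $F(t)\ge\gamma t$ for some $\gamma>0$ and all large $t$, then \eqref{upper} gives $\|\Phi(t)\|\le e^{-t\psi(1,\gamma)}$ for those $t$. Thus (a) implies (b). Clearly (b) implies (c), and (c) implies (d) by \eqref{perturb} with $\delta$ small.

Assume (d). With probability one, \eqref{lower} holds for some $\epsilon>0$. Some realization therefore satisfies $\epsilon(6nM)^{-2F(t)}\le C\rho^t$ for all $t$, with $\rho<1$. Taking logarithms gives (a).
\qed

\noindent{\bf Proof of Corollary \ref{rooted}:}
The second assertion follows from Proposition~\ref{count}. For the first, suppose that $\G(t)\in\scr{C}_b$ for $t\ge q$. We must show that $\liminf F_b(t)/t>0$.

Take a labeling attaining $F_b(t)$, and let $\scr{S}^\pm(\tau)=\{i:b_i\sigma_i(\tau)=\pm1\}$. After time $q$, a supporting neighbor belongs to the same class as the position it supports. So both classes are nonempty for $q\le\tau\le t$. Suppose that $n-1$ consecutive blocks in this range have no defects. The number of labeled agents is monotone over them and lies between $2$ and $n$, so it is constant over some block $k$. Then $\scr{S}^+$ and $\scr{S}^-$ are disjoint nonempty closed sets of the rooted graph $\HH_k$, which is impossible. Hence every $n-1$ consecutive blocks between $q$ and $t$ contain a defect.
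\qed

\noindent{\bf Proof of Theorem \ref{strong}:}
The second inequality follows from \eqref{lower} and Proposition~\ref{count}.

For the first, call $k$ \emph{marked} if $\HH_k\cup\HH_{k+1}$ is structurally unbalanced. Every unbalanced stretch contains a marked block. Otherwise all its blocks would be balanced by the same clustering, since a strongly connected graph has at most one.

If $k$ is marked, then $F(kp,(k+n+1)p)\ge1$. To see this, suppose that a labeling on this interval has a nonzero final vector and no defects. The only nonempty closed set in a block is $[n]$. By Lemma~\ref{basic}(iii), the labeled set grows backward in each block until it equals $[n]$. It thus equals $[n]$ at times $(k+2)p$ and $kp$. The same lemma then makes $\HH_k\cup\HH_{k+1}$ balanced, a contradiction.

At least $K(t)-n$ marked indices satisfy $(k+n+1)p\le t$. At least $(K(t)-n)/(n+1)$ of them are congruent modulo $n+1$, and their intervals share no step. By Lemma~\ref{basic}(iv), each of these intervals contributes a factor of at most $\exp(-2\beta^{(n+1)p})$ to $\|\Phi(t)\|$. All other factors have norm at most one.
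\qed

\section{Discussions}\label{discuss}

The following examples show why the results take their present form. Let $\scr{T}$ be the set of times $t\ge1$ with $\lfloor\log_2t\rfloor$ even. For $t\ge4$, both $\scr{T}$ and its complement contain at least a quarter of the steps $0,\ldots,t-1$. Membership in $\scr{T}$ changes only $O(\log t)$ times over these steps. Put
$$W=\frac12\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad A_\pm=\frac14\begin{bmatrix}3&\pm1\\ \pm1&3\end{bmatrix}.$$

\noindent{\bf Example 1 (exponential convergence without uniformity).}
Let $\G(t)$ be the graph of $W$ for $t\in\scr{T}$ and the graph of $A_+$ otherwise. Every graph is strongly connected, and with $p=1$ we have $K(t)\ge t/4$ for $t\ge4$. All admissible weights therefore give exponential convergence to zero. The sequence has arbitrarily long balanced periods, so it is not repeatedly jointly structurally unbalanced.

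\medskip\noindent{\bf Example 2 (exceptional weights).}
Let $A(t)=A_+$ for $t\in\scr{T}$ and $A(t)=A_-$ otherwise. The two matrices share the eigenvectors $(1,1)'$ and $(1,-1)'$. Each matrix halves the eigenvector that the other fixes, so $\|\Phi(t)\|=O(2^{-t/4})$. However, $K(t)=O(\log t)$. By Theorem~\ref{strong}, regular random weights on the same graphs almost surely give at most polynomial decay. Hence no condition on the graphs alone is necessary and sufficient for each individual choice of weights, even for complete graphs and strictly diagonally dominant matrices.

\medskip\noindent{\bf Example 3 (singular weights).}
Let
$$A(0)=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad A(t)=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}\quad(t\ge1).$$
Condition (a) of Theorem~\ref{nonzero} holds with $b=(1,1)'$, but $\Phi(2)=0$. So nonsingularity cannot simply be omitted from (b). A proviso of this kind is also needed in Theorem~1 of \cite{liu} when some early graphs lie outside $\scr{C}_b$.

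\medskip\noindent{\bf Example 4 (counting windows is not enough).}
Let $n=4$, with $A(t)=\operatorname{diag}(W,I)$ for $t\in\scr{T}$ and $A(t)=\operatorname{diag}(I,W)$ otherwise. On an interval without a switch, two agents are isolated and the transition matrix has norm one. Thus only $O(\log t)$ disjoint intervals before time $t$ are contracting.

On the other hand, a labeling with $\sigma(t)\ne0$ is nonzero at all times on one of the two pairs of agents. Any two consecutive steps at which that pair uses $W$ produce a defect. So $F(t)\ge t/8-O(\log t)$, and all admissible weights give exponential convergence to zero.

\medskip\noindent{\bf Example 5 (the form of $\psi$).}
Let $n=2$, $\beta\le1/2$, and $L\ge3$. Divide time into phases of $L$ steps, in which the agents alternate as leader and follower. The leader has only its self-arc. The follower gives weight $\beta$ to itself and weight $1-\beta$ to the leader, with a negative sign at the first step of the phase and a positive sign afterward. Every graph is rooted.

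Let $t=kL$ with $k\ge2$ even. Labeling only the current leader costs at most one defect per phase. A labeling without defects over two consecutive phases would have a labeled follower supported by its leader with both signs, which is impossible. Hence $k/2\le F(t)\le k$, so $L\le t/F(t)\le2L$.

Start from $x(0)=(1,1)'$. If a phase begins with both opinions positive and the leader at $m$, the follower is at least $-m$ after one step. It ends the phase at no less than $(1-2\beta^{L-1})m>0$. Therefore
$$-\log\|\Phi(t)\|\le-k\log(1-2\beta^{L-1})\le4k\beta^{L-1}\le\frac{8F(t)}{\beta}\,\beta^{\,t/(2F(t))}.$$
Since $L$ is arbitrary, the exponential dependence on $t/F(t)$ in \eqref{upper} cannot be removed.

\section{Conclusion}\label{ending}

Linear growth of frustration characterizes the graph sequences on which the discrete-time Altafini model converges to zero exponentially for all admissible weights, or equivalently for almost all of them. A companion criterion covers each nonzero limit pattern for almost all weights. Neither criterion assumes connectivity or uniformity in the initial time. Under repeated joint strong connectivity, the number of disjoint unbalanced stretches, when unbounded, also determines the almost sure order of the decay exponent. We have not optimized the dependence of the constants on $n$, and we do not know whether $F(t)$ can be computed in time polynomial in both $n$ and $t$.

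\end{document}
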